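\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Conservation Law for a Memory-Constrained Quantum Switch with Exponential Link Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a quantum switch that serves $R$ multipartite entanglement requests with finitely many memory registers. Time is continuous, free registers can be pointed at any user, and a stored link-level entanglement (LLE) is lost after an exponential time that the switch observes. We prove a conservation law: each request $r$ has an explicit cost $\tau_r$ such that the service rates of every causal policy satisfy $\sum_r \tau_r f_r\le 1$. The capacity region is exactly such a simplex in four cases: bipartite requests, lossless memories, identical links, and arbitrary links with a common decoherence rate. The last case needs $\bar\lambda-1$ registers beyond those that can attempt LLEs simultaneously, where $\bar\lambda$ is the largest request cardinality. In these cases, sharing or stockpiling LLEs adds no capacity, however the requests overlap. Further, in these cases, a max-age policy asymptotically attains the lower bound $(\sum_r\sqrt{\tau_r})^2/(2R)$ on the average age of entanglement establishment (AoEE), provided that no request dominates the sum and the bound is large compared with an explicit warm-up time. Finally, we give corresponding rate bounds in slotted time.
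\end{abstract}

\section{Introduction}
Conference key agreement and distributed quantum computation consume entanglement shared by groups of distant users. A quantum switch supplies it in two steps. It first creates a link-level entanglement (LLE) with each user of a group, and then joins these LLEs by a swapping operation. While the switch waits for the last LLE, the earlier ones occupy scarce memory and decohere. Thus, the cost of a request depends jointly on the memory, the coherence time and the qualities of all its links.

Most previous works let each user generate LLEs at a fixed rate. Continuous-time Markov models with a fixed swapping rule are analyzed in \cite{vardoyan,nain}. The capacity regions for LLEs that last one slot or forever are studied in \cite{valls}. Between these extremes, \cite{bhambay} describes the capacity region through a Markov decision process with exponentially many states, and \cite{srikant} achieves a fraction of it in polynomial time for bipartite requests. Hardware that redirects its registers among links is proposed in \cite{lee}, and a dynamic policy for such a repeater with two end nodes is evaluated in \cite{grimbergen}.

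Our starting point is the work of Mitrolaris, Banerjee and Ulukus \cite{mitrolaris}. Following \cite{promponas}, they let the switch decide which users receive its registers. They introduce the \emph{age of entanglement establishment (AoEE)}, the time since a request was last served, and analyze three low-complexity policies. Index policies are added in \cite{banerjee}. In all three works, an LLE lasts one slot, so every slot begins with an empty memory. In \cite{mitrolaris}, an LLE also cannot be passed to another request, and the authors point out that allowing this can only help. Without these two assumptions, the memory content becomes a state with exponentially many values, and overlapping requests are coupled through it. This leads to our question:\\

\emph{If a memory-constrained switch may keep its LLEs until they decohere and use them for any request, what are the best possible rates and ages, and can a simple policy attain them?}\\

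We consider a continuous-time switch with exponential LLE lifetimes, whose free registers can be pointed at any user. This freedom is essential, and our achievability results do not apply to the fixed-rate models of \cite{bhambay,srikant}. Our contributions are as follows.

First, we assign a value to every memory content, in a way that does not depend on the requests. No policy can raise this value faster than at unit rate, and each swap lowers it by at least an explicit amount. This gives a linear constraint on the service rates and a lower bound on the AoEE, for all parameters and all causal policies (Theorem~\ref{thm:law}).

Second, we show that the capacity region is exactly a simplex for bipartite requests, for lossless memories, for identical links, and for arbitrary links with a common decoherence rate and $\bar\lambda-1$ spare registers, where $\bar\lambda$ is the largest request cardinality (Theorem~\ref{thm:region} and Proposition~\ref{prop:identical}). The request set is otherwise arbitrary, and it suffices to work on one request at a time.

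Third, in the same cases, we give a max-age policy with an explicit guarantee against the optimal causal policy (Theorem~\ref{thm:age}). It is asymptotically optimal when no request dominates and the ages are long compared with a warm-up time. Lastly, we bound the loss from having no spare registers, and we extend the conservation law to slotted time, including the model of \cite{mitrolaris}.

Several ingredients are classical. Collecting the LLEs of \emph{one} request is a repair problem with a single repairman. For that problem, invariance to the repair order under equal failure rates is known \cite{kameda,courcoubetis}, as is the order that maximizes availability under unequal rates \cite{katehakis}. Lemma~\ref{lem:build} is a form of this invariance. The new step is Lemma~\ref{lem:potential}, which covers overlapping requests, spare copies of LLEs and the memory constraint at once. We also use the square-root bound of \cite{ammar,kadota}, the rounding into round-robin classes of \cite{kenyon}, and a standard transform calculation for Poisson restarts \cite{reuveni}.

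\section{System Model}
A switch is connected to $N$ users. Each request $r\in\mathcal{R}=\{1,\ldots,R\}$ specifies a set of users $\G(r)$ of cardinality $\lambda_r\ge2$, and is always available for service. The switch has $M\ge\bar\lambda:=\max_r\lambda_r$ registers.

The memory content $S(t)$ is a multiset of users, with one element for each stored LLE, and $S(0)=\emptyset$. A register that stores an LLE cannot attempt a new one. At most $K$ registers can attempt simultaneously, where $1\le K\le M$, e.g., because there are $K$ optical interfaces. Thus, when $n$ LLEs are stored, the number of registers that can attempt is
\begin{align}
s_n=\min\{K,\,M-n\}.
\end{align}
The memory constraint of \cite{mitrolaris} corresponds to $K=M$.

At time $t$, the switch points $a_i(t)$ registers at user $i$, where $\sum_i a_i(t)\le s_{|S(t-)|}$. An LLE with user $i$ then appears at rate $a_i(t)\mu_i$, where $\mu_i>0$. Each stored LLE of user $i$ is lost at rate $\delta_i\ge0$, independently of everything else. The switch observes both kinds of events.

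At any time, the switch may discard LLEs. If $\G(r)\subseteq S(t)$, it may also perform a swap for $r$. The swap is instantaneous, consumes one LLE of each user in $\G(r)$, and serves $r$ with probability $q_r\in(0,1]$, independently of the past. A causal policy makes all these decisions from the history and its own randomness. In particular, it may store several LLEs of one user, postpone swaps, and use any LLE for any request containing that user.

Let $D_r(t)$ be the number of services of $r$ in $[0,t]$. The service rate of $r$ is $\liminf_{t\to\infty}\E[D_r(t)]/t$. The \emph{capacity region} is the set of vectors $f\ge0$ for which some causal policy has service rates at least $f$. The AoEE $h_r(t)$ is the time since the last service of $r$, and equals $t$ before the first service. For a policy $\pi$, we define
\begin{align}
\Delta_r^\pi=\limsup_{t\to\infty}\frac1t\int_0^t\E[h_r(x)]\,dx,\quad
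\Delta^\pi=\frac1R\sum_{r}\Delta^\pi_r .
\end{align}
The optimal average age $\Delta^\star$ is the infimum of $\Delta^\pi$ over all causal policies.

We write $e_j$ for the $j$th elementary symmetric polynomial, with $e_0=1$. Also, $H_n=\sum_{l=1}^n1/l$, $[n]=\{1,\ldots,n\}$ and $0^0=1$. The multisets $S+i$ and $S-i$ have one more and one fewer LLE of user $i$ than $S$.

\section{Main Results}
Without decoherence, an LLE of user $i$ represents $1/\mu_i$ units of attempt time, and these amounts add. With decoherence, LLEs that are alive together are worth more than the same LLEs taken separately. We account for this by giving a value to every \emph{subset} of the stored LLEs. All proofs are in the Appendix.

\subsection{A Conservation Law for All Causal Policies}

\begin{definition}\label{def:potential}
List the elements of a memory content $S$ in an order $(i_1,\ldots,i_n)$, and let $v_m=1/(s_{m-1}\mu_{i_m})$. For a nonempty set of positions $A=\{m_1<\cdots<m_j\}\subseteq[n]$, let
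\begin{align}
F_A=v_{m_1}\cdots v_{m_j}\prod_{l=1}^{j-1}\big(\delta_{i_{m_1}}+\cdots+\delta_{i_{m_l}}\big).\label{eq:term}
\end{align}
The value $\Phi(S)$ is the minimum of $\sum_{A}F_A$ over all orders of $S$, with $\Phi(\emptyset)=0$. For each request, let
\begin{align}
T_r=\Phi(\G(r)),\qquad \tau_r=T_r/q_r .
\end{align}
We call $\tau_r$ the cost of $r$.
\end{definition}

The following lemma gives the two properties of $\Phi$ that we need. Sums over $S$ count multiplicities.

\begin{lemma}\label{lem:potential}
For every memory content $S$ and every $S'\subseteq S$,
\begin{align}
\Phi(S)\ge\Phi(S')+\Phi(S\setminus S').\label{eq:super}
\end{align}
Let $L(S)=\sum_{k\in S}\delta_k[\Phi(S)-\Phi(S-k)]$. If $|S|=n<M$, then for every user $i$,
\begin{align}
s_n\mu_i\,[\Phi(S+i)-\Phi(S)]\le 1+L(S).\label{eq:drift}
\end{align}
\end{lemma}

Here, $L(S)$ is the rate at which decoherence destroys value. By \eqref{eq:drift}, generation exceeds this rate by at most one, wherever the registers point. By \eqref{eq:super}, a swap for $r$ removes at least $T_r$. These two facts yield the next theorem.

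\begin{theorem}\label{thm:law}
For all system parameters, every causal policy and every $t\ge0$,
\begin{align}
\sum_{r}\tau_r\,\E[D_r(t)]\le t.\label{eq:law}
\end{align}
Consequently,
\begin{align}
\Delta^\star\ge\Delta^\circ:=\frac1{2R}\Big(\sum_r\sqrt{\tau_r}\Big)^2.\label{eq:lower}
\end{align}
\end{theorem}

\subsection{Single-Request Build Policies}
We now identify requests whose cost can be attained.

\begin{definition}
A request $r$ is \emph{regular} if at least one of the following holds:
\begin{enumerate}
\item[(C1)] $\lambda_r=2$;
\item[(C2)] its users have a common decoherence rate $\delta$, and $M\ge K+\lambda_r-1$;
\item[(C3)] $\delta_i=0$ for all its users.
\end{enumerate}
A \emph{build} for $r$ starts from an empty memory and uses an order $(i_1,\ldots,i_{\lambda_r})$ that attains $\Phi(\G(r))$. At all times, it points as many registers as possible at the first user in this order that has no stored LLE. Once all users have an LLE, it swaps and ends.
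\end{definition}

The cost of a regular request takes $O(\lambda_r^2)$ arithmetic operations to compute. Under (C1), with the minimum taken over the two orders,
\begin{align}
T_r=\min_{(i,k)}\Big\{\frac1{s_0\mu_i}+\frac1{s_1\mu_k}+\frac{\delta_i}{s_0s_1\mu_i\mu_k}\Big\}.
\end{align}
Under (C2), the order is irrelevant, and
\begin{align}
T_r=\sum_{j=1}^{\lambda_r}(j-1)!\,\delta^{j-1}\,e_j\Big(\frac{1}{K\mu_i}:i\in\G(r)\Big).\label{eq:closed}
\end{align}
Under (C3), $T_r=\sum_m1/(s_{m-1}\mu_{i_m})$, with the users listed by increasing $\mu_i$. The following lemma gives the distribution of the duration of a build.

\begin{lemma}\label{lem:build}
Let $r$ be regular, let $v=(v_1,\ldots,v_{\lambda_r})$ correspond to the order of its build, and let $\delta=\delta_{i_1}$. For $\theta\ge0$, the duration $X_r$ of the build satisfies
\begin{align}
\E[e^{-\theta X_r}]&=\frac1{1+\theta\,T_r(\theta)},\label{eq:transform}\\
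T_r(\theta)&:=\sum_{j=1}^{\lambda_r}e_j(v)\prod_{l=1}^{j-1}(\theta+l\delta).\label{eq:poly}
\end{align}
In particular, $\E[X_r]=T_r(0)=T_r$. Moreover,
\begin{align}
T_r(\theta)\le e^{\theta u_r}T_r,\quad u_r:=\min\Big\{T_r,\frac{H_{\lambda_r-1}}{\delta}\Big\},\label{eq:warm}
\end{align}
where $u_r=T_r$ if $\delta=0$.
\end{lemma}

We call $u_r$ the \emph{warm-up time} of $r$. It is at most $1+\ln\lambda_r$ coherence times, even when $T_r$ is exponentially large. Combining Lemma~\ref{lem:build} with Theorem~\ref{thm:law} determines the capacity region.

\begin{theorem}\label{thm:region}
If all requests are regular, the capacity region is
\begin{align}
\Big\{f\ge0:\ \sum_r\tau_rf_r\le1\Big\}.\label{eq:simplex}
\end{align}
Any nonzero $f$ in this set is achieved by running builds one after another, each for an independently drawn request $r$ with probability proportional to $f_r/q_r$.
\end{theorem}

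Thus, for regular requests, the overlaps among the sets $\G(r)$ play no role in the capacity region. Spare LLEs, reuse of LLEs and parallel work on several requests do not enlarge it. If requests instead arrive as Poisson processes of rates $f_r$, then repeating builds for the oldest waiting request gives an M/G/1 queue with load $\sum_r\tau_rf_r$. This queue is stable throughout the interior of \eqref{eq:simplex}.

Formula \eqref{eq:closed} also shows how much coherence a request needs. For $\delta>0$, let $\rho=\delta\sum_{i\in\G(r)}1/(K\mu_i)$. If $\rho<1$, then $e_j\le e_1^j/j!$ gives
\begin{align}
\rho\le\delta T_r\le\ln\frac1{1-\rho}
\end{align}
for every cardinality. Now let $\rho>1$ and let the $\mu_i$ be equal. The $j$th term of $\delta T_r$ is $j^{-1}\prod_{l=0}^{j-1}\rho(1-l/\lambda_r)$. Taking $j=\lceil\lambda_r(\rho-1)/(2\rho)\rceil$ gives
\begin{align}
\delta T_r\ge\frac1{\lambda_r}\Big(\frac{1+\rho}2\Big)^{\lambda_r(\rho-1)/(2\rho)} .
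\end{align}
Hence, for equal link rates, $\rho=1$ separates a bounded decoherence penalty from one that is exponential in $\lambda_r$.

\subsection{Clocked Max-Age Scheduling Policies}
Optimal rates do not imply a small age. Services must also be evenly spaced, and a long build must not block all other requests. Interrupting a build, however, destroys its progress. The next family handles both issues. Like the multi-cardinality max-age policies of \cite{mitrolaris}, it combines a random choice among classes with a max-age rule within each class. We will group the requests by cost rather than by cardinality.

\begin{definition}
A \emph{clocked max-age (CMA)} policy is specified by a partition of $\mathcal{R}$ into classes $\mathcal{C}_c$, a probability distribution $(\phi_c)$ with $\phi_c>0$, and a rate $\beta>0$. At time zero and at each ring of a Poisson clock of rate $\beta$, the switch empties its memory and draws an active class from $(\phi_c)$. Between rings, it runs builds one after another, each for the request with the largest AoEE in the active class. Ties are broken in a fixed order.
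\end{definition}

The max-age rule serves each class in round-robin order, so the policy needs only one pointer per class. The following lemma bounds its average age.

\begin{lemma}\label{lem:cma}
Suppose that all requests are regular, and let $y_r=T_r(\beta)/q_r$. Under a CMA policy $\pi$, every $r\in\mathcal{C}_c$ satisfies
\begin{align}
\Delta^\pi_r\le\frac1{2\phi_c}\Big(\sum_{r'\in\mathcal{C}_c}y_{r'}+\max_{r'\in\mathcal{C}_c}y_{r'}\Big)+\frac1{\phi_c\beta}.
\end{align}
\end{lemma}

To choose the parameters, define
\begin{align}
Z=\sum_r\sqrt{\tau_r},\quad \eta=\frac{\max_r\sqrt{\tau_r}}{Z},\quad u=\max_ru_r .
\end{align}
Fix $\epsilon\in(0,1]$, and let $z_c=\epsilon(1+\epsilon)^cZ/R$ for $c=0,1,\ldots$. Place $r$ in the class with the smallest $c$ such that $z_c\ge\sqrt{\tau_r}$, and drop the empty classes. With $n_c=|\mathcal{C}_c|$, set $\beta=\epsilon/u$ and take $\phi_c$ proportional to $\sqrt{b_c}$, where
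\begin{align}
b_c=\frac{e^{\epsilon}}{2}\,n_c(n_c+1)z_c^2+\frac{n_cu}{\epsilon}.
\end{align}
We denote this policy by $\pi_\epsilon$.

\begin{theorem}\label{thm:age}
If all requests are regular, then for every $\epsilon\in(0,1]$,
\begin{align}
\frac{\sqrt{\Delta^{\pi_\epsilon}}}{1+2\epsilon}\le e^{\epsilon/2}\min\Big\{\sqrt2,\,1+\frac\eta\epsilon\Big\}\sqrt{\Delta^\circ}+\sqrt{\frac{u}{\epsilon^3}} .\label{eq:age}
\end{align}
\end{theorem}

Since $\Delta^\circ\le\Delta^\star$, any fixed $\epsilon$ gives $\Delta^{\pi_\epsilon}=O(\Delta^\star+u)$, with a constant that does not depend on the switch. For large request sets, the upper and lower bounds meet under the following conditions.

\begin{corollary}\label{cor:asym}
Consider a sequence of switches whose requests are all regular. If $\eta\to0$ and $u/\Delta^\circ\to0$, then
\begin{align}
\Delta^\star=\frac{1+o(1)}{2R}\Big(\sum_r\sqrt{\tau_r}\Big)^2,
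\end{align}
and CMA policies are asymptotically optimal. Both conditions hold in each of the following cases:
\begin{enumerate}
\item[(a)] $\max_r\tau_r/\min_r\tau_r=o(R)$.
\item[(b)] $N\to\infty$ and all $2^N-N-1$ possible requests are present. The users have a fixed common $\delta>0$, the $\mu_i$ lie in a fixed interval $[\mu_-,\mu_+]\subset(0,\infty)$, and $q_r=q^{\lambda_r-1}$ for a fixed $q\in(0,1]$. Further, $K$ is at most polynomial in $N$, and $M\ge K+N-1$.
\end{enumerate}
\end{corollary}

\subsection{Fully Shared Memory and Slotted Time}
When $K=M$, as in \cite{mitrolaris}, condition (C2) fails because each stored LLE removes an attempting register. Conditions (C1) and (C3) are unaffected. For identical links, a sharper value function gives the exact answer for all cardinalities.

\begin{prop}\label{prop:identical}
Let $\mu_i=\mu$ and $\delta_i=\delta>0$ for all users, and let $K\le M$ and $\mathcal{R}$ be arbitrary. Define $g_0=1/(s_0\mu)$ and $g_n=(1+n\delta g_{n-1})/(s_n\mu)$ for $1\le n<M$. Then Theorems~\ref{thm:law}--\ref{thm:age} hold without the regularity assumption, with
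\begin{align}
T_r=\sum_{n<\lambda_r}g_n,\qquad u_r=\min\Big\{T_r,\frac{\lambda_r-1}{\delta}\Big\}.
\end{align}
\end{prop}

For unequal link rates, the gap between our bounds is worth at most $\bar\lambda-1$ registers.

\begin{prop}\label{prop:shared}
Let $K=M$, and let the users have a common decoherence rate. Every rate vector in the capacity region is achieved by successive builds on a switch with $M+\bar\lambda-1$ registers, of which $M$ attempt at a time. Without extra registers, limiting the number of attempting registers to $M-\bar\lambda+1$ makes all requests regular. This multiplies each $\tau_r$, and hence $\Delta^\circ$, by at most
\begin{align}
\kappa=\exp\Big(\frac{\bar\lambda(\bar\lambda-1)}{2(M-\bar\lambda+1)}\Big).
\end{align}
\end{prop}

In particular, in this setting Theorems~\ref{thm:region} and~\ref{thm:age} lose only a factor that tends to one as $M/\bar\lambda^2\to\infty$.

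Finally, consider slotted time. In a slot that starts with $n$ stored LLEs, up to $s_n$ registers make one attempt each. An attempt with user $i$ succeeds independently with probability $p_i>0$. The switch observes the outcomes and swaps or discards as it wishes. Each remaining LLE then survives independently with probability $\sigma\in[0,1]$. For $\sigma=0$ and $K=M$, this is the model of \cite{mitrolaris} with unrestricted allocation and reuse of LLEs.

\begin{prop}\label{prop:slotted}
In slotted time, define $T_r$ by \eqref{eq:closed} with $\mu_i=p_i$ and $\delta=1-\sigma$, and let $\tau_r=T_r/q_r$. Every achievable rate vector satisfies
\begin{align}
\sum_r\tau_rf_r\le\chi:=\sum_{l=1}^{\bar\lambda}\frac{(1-\sigma)^{l-1}}{l}.
\end{align}
Conversely, if $\sigma>0$ and $M\ge K+\bar\lambda-1$, then $f\ge 0$ is achievable whenever
\begin{align}
\sum_r\tau_rf_r\le\frac{\sigma^{\bar\lambda(\bar\lambda-1)/2}}{(1+K\max_ip_i)^{\bar\lambda}} .\label{eq:slotinner}
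\end{align}
\end{prop}

Both right-hand sides tend to one as $\bar\lambda^2(1-\sigma)\to0$ and $\bar\lambda K\max_ip_i\to0$, i.e., when LLEs last many slots and a success in any given slot is rare.

\section{Numerical Results}
In this section, we evaluate the closed forms for $N=5$ users and all $26$ requests. We take $\mu_i=\delta_i=1$, $q_r=1$ and $M=K+4$. Table~\ref{tab:values} lists the cost for each cardinality, the age bound $\Delta^\circ$, and the same bound without decoherence.

\begin{table}[h]
\centering
\caption{Request costs and age bounds for $N=5$.}
\label{tab:values}
\footnotesize
\begin{tabular}{c|cccc|cc}
$K$ & $\lambda=2$ & $\lambda=3$ & $\lambda=4$ & $\lambda=5$ & $\Delta^\circ$ & $\Delta^\circ$, $\delta=0$\\ \hline
1 & 3 & 8 & 24 & 89 & 121.6 & 36.7\\
2 & 1.25 & 2.5 & 4.875 & 10.125 & 32.7 & 18.4\\
5 & 0.44 & 0.736 & 1.114 & 1.616 & 9.1 & 7.3\\
10 & 0.21 & 0.332 & 0.469 & 0.623 & 4.1 & 3.7
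\end{tabular}
\end{table}

Additional attempting registers give more than proportional gains. Going from $K=1$ to $K=2$ raises the optimal rate of the five-user request by a factor of about $8.8$. Going from $K=5$, where $\rho=1$ for this request, to $K=10$ raises it by a factor of about $2.6$. At $K=10$, decoherence adds only about $11\%$ to the age bound.

Some cases remain open. For requests with three or more users and unequal decoherence rates, we prove only the bounds of Theorem~\ref{thm:law}. For such requests with a common $\delta>0$, unequal link rates and $K=M$, we determine the capacity region only up to the factor $\kappa$. For one-slot decoherence, we give only an outer bound. It would also be interesting to treat deterministic cutoffs, and to find the optimal AoEE when the ages are shorter than the warm-up time.

\appendix

\subsection{Proof of Lemma~\ref{lem:potential}}
Fix an order $(i_1,\ldots,i_n)$ that attains $\Phi(S)$, and let $F_A$ be its terms. For $B\subseteq[n]$, let $S_B$ consist of the LLEs at the positions in $B$. List $S_B$ in the inherited order. Each LLE moves to the same or an earlier position. Since $s_0\ge s_1\ge\cdots$, none of the factors $v_m$ increases. The decoherence factors in \eqref{eq:term} depend only on the relative order and do not change. Hence,
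\begin{align}
\Phi(S_B)\le\sum_{\emptyset\ne A\subseteq B}F_A.\label{eq:sub}
\end{align}
Apply \eqref{eq:sub} to $B$ and to $[n]\setminus B$. The two sums have no term in common, and all $F_A$ are nonnegative. This proves \eqref{eq:super}.

With $B=[n]\setminus\{m\}$, \eqref{eq:sub} gives $\Phi(S)-\Phi(S-i_m)\ge\sum_{A\ni m}F_A$. Write $\delta(A)=\sum_{m\in A}\delta_{i_m}$. Multiplying by $\delta_{i_m}$ and summing over $m$ gives
\begin{align}
L(S)\ge\sum_{A\neq\emptyset}\delta(A)F_A.\label{eq:loss}
\end{align}
Now append user $i$ at position $n+1$, so that $v_{n+1}=1/(s_n\mu_i)$. The old terms are unchanged. The new terms are $F_{\{n+1\}}=v_{n+1}$ and $F_{A\cup\{n+1\}}=v_{n+1}\delta(A)F_A$ for nonempty $A\subseteq[n]$. Since $\Phi(S+i)$ is a minimum over orders,
\begin{align}
\Phi(S+i)\le\Phi(S)+\frac{1}{s_n\mu_i}\Big(1+\sum_{A\ne\emptyset}\delta(A)F_A\Big).
\end{align}
Together with \eqref{eq:loss}, this proves \eqref{eq:drift}. \hfill$\blacksquare$

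\subsection{Proof of Theorem~\ref{thm:law}}
There are finitely many memory contents, so $\Phi$ is bounded. The number of LLEs generated in $[0,t]$ has mean at most $Kt\max_i\mu_i$, and each loss, swap or discard removes at least one of them. Thus, all counts below are integrable.

Let $J(t)$ be the total change of $\Phi(S(\cdot))$ in $[0,t]$ caused by generation and decoherence events. Its drift in state $S$ is
\begin{align}
\sum_ia_i\mu_i[\Phi(S+i)-\Phi(S)]-L(S),
\end{align}
where the sum is absent if $|S|=M$. We have $L(S)\ge0$ by \eqref{eq:super}. If $|S|=n<M$, then \eqref{eq:drift} and $\sum_ia_i\le s_n$ bound the sum by $1+L(S)$. The drift is therefore always at most one, and $\E[J(t)]\le t$.

Let $W_r(t)$ be the number of swaps for $r$ in $[0,t]$. By \eqref{eq:super}, each of them lowers $\Phi$ by at least $T_r$, and a discard does not raise $\Phi$. Hence,
\begin{align}
0\le\Phi(S(t))\le J(t)-\sum_rT_rW_r(t).
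\end{align}
Each swap is decided before its outcome is known, so $\E[D_r(t)]=q_r\E[W_r(t)]$. Taking expectations proves \eqref{eq:law}.

The services of $r$ split $[0,t]$ into $D_r(t)+1$ intervals, and an interval of length $\ell$ contributes $\ell^2/2$ to $\int_0^th_r$. Thus, $\int_0^th_r\ge t^2/(2(D_r(t)+1))$. By Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:law},
\begin{align}
\sum_r\frac1t\int_0^t\E[h_r(x)]\,dx&\ge\frac t2\sum_r\frac1{\E[D_r(t)]+1}\nonumber\\
&\ge\frac t2\cdot\frac{(\sum_r\sqrt{\tau_r})^2}{t+\sum_r\tau_r}.
\end{align}
Letting $t\to\infty$ proves \eqref{eq:lower}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:build}}
Let $B(t)\subseteq[\lambda_r]$ be the set of positions that have a stored LLE. Until the build ends, the targeted position $m$ is added at rate $1/v_m$, and each stored position is removed at rate $\delta$. Under (C2), this holds because $s_n=K$ for all $n<\lambda_r$. Under (C3), it holds because position $m$ is targeted only when $B=[m-1]$. Under (C1), it holds because $B$ is either $\emptyset$ or $\{1\}$ before the end.

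Fix $\theta>0$. Let $c_0=1$, $c_{j+1}=(\theta+j\delta)c_j$, and $\Psi(B)=\sum_{j\ge0}c_je_j(B)$, where $e_j(B)=e_j(v_m:m\in B)$. For $m\notin B$ and $j\ge1$,
\begin{align}
e_j(B+m)-e_j(B)&=v_me_{j-1}(B),\\
\sum_{k\in B}[e_j(B)-e_j(B-k)]&=j\,e_j(B).
\end{align}
Whichever position is targeted, the drift of $\Psi$ is therefore
\begin{align}
\sum_{j\ge0}(c_{j+1}-j\delta c_j)\,e_j(B)=\theta\,\Psi(B).
\end{align}
Hence, $e^{-\theta t}\Psi(B(t))$, stopped at $X_r$, is a bounded martingale that starts at one. Letting $t\to\infty$ gives $\Psi([\lambda_r])\,\E[e^{-\theta X_r}]=1$. Since $\Psi([\lambda_r])=1+\theta T_r(\theta)$, this is \eqref{eq:transform}. Letting $\theta\to0$ shows that $X_r$ is finite almost surely and has mean $T_r(0)$. In each of the cases (C1)--(C3), $T_r(0)=\sum_AF_A=T_r$.

If $\delta>0$, the $j$th term of \eqref{eq:poly} exceeds its value at $\theta=0$ by the factor $\prod_{l<j}(1+\theta/(l\delta))\le e^{\theta H_{\lambda_r-1}/\delta}$. For any $\delta$, Jensen's inequality and \eqref{eq:transform} give $1+\theta T_r(\theta)\le e^{\theta T_r}$. Since $e^x-1\le xe^x$, this implies $T_r(\theta)\le e^{\theta T_r}T_r$. The two bounds prove \eqref{eq:warm}. \hfill$\blacksquare$

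\subsection{Proof of Theorem~\ref{thm:region}}
By \eqref{eq:law}, the capacity region is contained in \eqref{eq:simplex}. Conversely, let each build be for $r$ with probability $\alpha f_r/q_r$, where $\alpha$ is the normalizing constant. Every build ends with an empty memory, so the builds form a renewal process. By Lemma~\ref{lem:build}, a build has mean duration $\alpha\sum_{r'}\tau_{r'}f_{r'}$. It serves $r$ with probability $\alpha f_r$. By the renewal reward theorem, the service rate of $r$ is $f_r/\sum_{r'}\tau_{r'}f_{r'}\ge f_r$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cma}}
Fix a class and write $\phi=\phi_c$. A request that has just been served has the smallest age in its class, so the class is served in a fixed cyclic order. Let $Y_r$ be the time from a service of the predecessor of $r$ in this order to the next service of $r$. At the start of this period, the class is active and the memory is empty. Since the clock is memoryless, successive periods are independent, and the law of each depends only on its request.

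Let $x=\E[e^{-(\theta+\beta)X_r}]$, and let $\xi$ be the time to the next ring. Then
\begin{align}
\E[e^{-\theta X_r};X_r<\xi]&=x,\\
\E[e^{-\theta\xi};\xi<X_r]&=\frac{\beta(1-x)}{\theta+\beta}.
\end{align}
After a ring, the time until the class is active is zero with probability $\phi$, and is otherwise exponential with rate $\phi\beta$. Its Laplace transform is $\phi(\theta+\beta)/(\theta+\phi\beta)$. Conditioning on the outcome of the first build, we find that $\hat Y=\E[e^{-\theta Y_r}]$ satisfies
\begin{align}
\hat Y=q_rx+\Big[(1-q_r)x+\frac{\phi\beta(1-x)}{\theta+\phi\beta}\Big]\hat Y .
\end{align}
By \eqref{eq:transform}, $1/x-1=(\theta+\beta)T_r(\theta+\beta)$. Solving for $\hat Y$ gives
\begin{align}
\hat Y=\frac1{1+\theta\gamma(\theta)},\quad \gamma(\theta)=\frac{\theta+\beta}{\theta+\phi\beta}\cdot\frac{T_r(\theta+\beta)}{q_r}.
\end{align}
Expanding at $\theta=0$ gives $\E[Y_r]=\gamma(0)=y_r/\phi$ and $\mathrm{Var}(Y_r)=\gamma(0)^2-2\gamma'(0)$. The polynomial $T_r(\cdot)$ has nonnegative coefficients, so $\gamma'(0)/\gamma(0)\ge-1/(\phi\beta)$. Therefore,
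\begin{align}
\mathrm{Var}(Y_r)\le\E[Y_r]\Big(\frac{y_r}{\phi}+\frac2{\phi\beta}\Big).\label{eq:var}
\end{align}

The times between services of a fixed request are i.i.d. Each is distributed as the sum $I=\sum_{r'\in\mathcal{C}_c}Y_{r'}$ of independent terms. The time of the first service has a finite second moment. By the renewal reward theorem,
\begin{align}
\Delta_r^\pi=\frac{\E[I^2]}{2\E[I]}=\frac{\E[I]}2+\frac{\mathrm{Var}(I)}{2\E[I]}.
\end{align}
Substituting $\E[I]=\sum_{r'}y_{r'}/\phi$ and summing \eqref{eq:var} over the class proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:age}}
By \eqref{eq:warm} and $\beta=\epsilon/u$, every $r\in\mathcal{C}_c$ has $y_r\le e^\epsilon\tau_r\le e^\epsilon z_c^2$. Lemma~\ref{lem:cma} then gives $R\Delta^{\pi_\epsilon}\le\sum_cb_c/\phi_c=(\sum_c\sqrt{b_c})^2$. Here and below, $c$ ranges over the nonempty classes. Thus,
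\begin{align}
\sqrt{R\Delta^{\pi_\epsilon}}\le{}&\frac{e^{\epsilon/2}}{\sqrt2}\sum_c\sqrt{n_c(n_c+1)}\,z_c\nonumber\\
&+\sqrt{\frac u\epsilon}\sum_c\sqrt{n_c}.\label{eq:split}
\end{align}

For $r\in\mathcal{C}_c$, we have $z_c\le\max\{(1+\epsilon)\sqrt{\tau_r},\,\epsilon Z/R\}$. Summing over $r$ gives
\begin{align}
\sum_cn_cz_c\le(1+2\epsilon)Z.\label{eq:mass}
\end{align}
Since $\eta\ge1/R$, the largest level in use is at most $(1+\epsilon)\eta Z$. The levels are geometric, so
\begin{align}
\sum_cz_c&\le\frac{(1+\epsilon)^2\eta Z}\epsilon\le\frac{2(1+2\epsilon)\eta Z}{\epsilon},\label{eq:geo1}\\
\sum_c\frac1{z_c}&\le\frac{(1+\epsilon)R}{\epsilon^2Z}.\label{eq:geo2}
\end{align}

For $n\ge1$, we have $\sqrt{n(n+1)}\le\min\{\sqrt2\,n,\,n+\frac12\}$. By \eqref{eq:mass} and \eqref{eq:geo1}, the first sum in \eqref{eq:split} is at most $(1+2\epsilon)Z\min\{\sqrt2,1+\eta/\epsilon\}$. By the Cauchy--Schwarz inequality, \eqref{eq:mass} and \eqref{eq:geo2}, the second sum is at most
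\begin{align}
\Big(\sum_cn_cz_c\Big)^{1/2}\Big(\sum_c\frac1{z_c}\Big)^{1/2}\le\frac{(1+2\epsilon)\sqrt R}{\epsilon}.
\end{align}
Dividing \eqref{eq:split} by $(1+2\epsilon)\sqrt R$ and using $\sqrt{\Delta^\circ}=Z/\sqrt{2R}$ proves \eqref{eq:age}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:asym}}
Take $\epsilon=\max\{\sqrt\eta,(u/\Delta^\circ)^{1/5}\}$, which tends to zero. Then $\eta/\epsilon\le\epsilon$ and $u/\epsilon^3\le\epsilon^2\Delta^\circ$. Theorems~\ref{thm:law} and~\ref{thm:age} give $\Delta^\circ\le\Delta^\star\le\Delta^{\pi_\epsilon}\le(1+O(\epsilon))\Delta^\circ$.

In case (a), let $Q=\max_r\tau_r/\min_r\tau_r$. Then $\eta\le\sqrt Q/R$. Also, $u\le\max_r\tau_r$ and $\Delta^\circ\ge R\min_r\tau_r/2$, so $u/\Delta^\circ\le2Q/R$. Both bounds tend to zero.

In case (b), all requests satisfy (C2), and $\tau_r\ge T_r\ge2/(K\mu_+)$. Hence, $\Delta^\circ\ge R/(K\mu_+)$ grows exponentially in $N$, whereas $u\le H_N/\delta$. By \eqref{eq:super}, the request with user set $[N]$ has the largest cost. For $S=[N]-i$, we have $L(S)\le N\delta\,\Phi(S)$, so \eqref{eq:drift} gives
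\begin{align}
\frac{\Phi([N])}{\Phi(S)}\le1+\frac{\mu_+}{\mu_-}+\frac{N\delta}{K\mu_-}=O(N).
\end{align}
Thus, each of the $N$ requests of cardinality $N-1$ has cost $\Omega(\max_r\tau_r/N)$. It follows that $\eta=O(N^{-1/2})$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:identical}}
The proofs of Theorems~\ref{thm:law}--\ref{thm:age} and Lemma~\ref{lem:cma} use only \eqref{eq:super}, \eqref{eq:drift}, \eqref{eq:transform} and the inequality in \eqref{eq:warm}, for a polynomial $T_r(\cdot)$ with nonnegative coefficients and $T_r(0)=\Phi(\G(r))$. We verify these properties for new choices of $\Phi$ and $T_r(\cdot)$.

For $0\le n<M$, define the polynomials
\begin{align}
g_n(\theta)=\frac{1+\theta\sum_{m<n}g_m(\theta)+n\delta g_{n-1}(\theta)}{s_n\mu},\label{eq:rec}
\end{align}
where the numerator is one for $n=0$. They have nonnegative coefficients, and $g_n(0)=g_n$. By induction, $g_n(\theta)$ is nondecreasing in $n$ for each $\theta\ge0$.

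Let $\Phi(S)=\sum_{n<|S|}g_n$. This is a convex function of $|S|$ that vanishes at zero, which gives \eqref{eq:super}. The recursion for $g_n$ is \eqref{eq:drift} with equality.

During a build, the number of stored LLEs is a birth--death chain with birth rates $s_n\mu$ and death rates $n\delta$. By \eqref{eq:rec}, the function $\Psi(n)=1+\theta\sum_{m<n}g_m(\theta)$ has drift $\theta\Psi(n)$. As in Lemma~\ref{lem:build}, \eqref{eq:transform} follows with $T_r(\theta)=\sum_{n<\lambda_r}g_n(\theta)$, and so does $T_r(\theta)\le e^{\theta T_r}T_r$. Finally, $\sum_{m<n}g_m(\theta)\le ng_{n-1}(\theta)$, so \eqref{eq:rec} and induction give $g_n(\theta)\le(1+\theta/\delta)^ng_n$. Hence, $T_r(\theta)\le e^{\theta(\lambda_r-1)/\delta}T_r$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:shared}}
In the original switch, $s_n=M-n$. In the enlarged switch, $s_n=M$ for all $n<\bar\lambda$. Thus, all its requests satisfy (C2), and their costs are at most the original costs. The first claim follows from Theorems~\ref{thm:law} and~\ref{thm:region}.

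Limiting the number of attempting registers to $M-\bar\lambda+1$ also gives (C2). For any order of $\G(r)$, it multiplies $v_m$ by $(M-m+1)/(M-\bar\lambda+1)\ge1$. Each term \eqref{eq:term} is therefore multiplied by at most
\begin{align}
\prod_{l=0}^{\bar\lambda-1}\Big(1+\frac{l}{M-\bar\lambda+1}\Big)\le\kappa,
\end{align}
which proves the second claim. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:slotted}}
Give each LLE of user $i$ the weight $1/(Kp_i)$, and write $e_j(S)$ for the $j$th elementary symmetric polynomial of the weights in $S$. Let
\begin{align}
\Phi(S)=\sum_{j=1}^{\bar\lambda}(j-1)!\,\delta^{j-1}e_j(S).
\end{align}
This function satisfies \eqref{eq:super}, and $\Phi(\G(r))=T_r$.

Let $S$ be the memory content after the swaps of one slot, and let $S'$ be the content after the attempts of the next slot. Decoherence multiplies the expectation of $e_m$ by $\sigma^m$. Given the surviving LLEs and the allocation, the attempts add independent weights, each with mean $1/K$ regardless of its user. The expectation of $e_l$ over the new LLEs is thus at most $\binom KlK^{-l}\le1/l!$. Hence,
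\begin{align}
\E[e_j(S')\mid S]\le\sum_{m=0}^{j}\frac{\sigma^me_m(S)}{(j-m)!}.
\end{align}
Substitute this into $\Phi$. The terms with $m=0$ add up to $\chi$. For $m\ge1$, the coefficient of $e_m(S)$ is
\begin{align}
(m-1)!\,\delta^{m-1}\,\sigma^m\sum_{l=0}^{\bar\lambda-m}\binom{m+l-1}{l}\delta^l .
\end{align}
This is at most $(m-1)!\,\delta^{m-1}$. Indeed, it vanishes if $\sigma=0$, and otherwise the infinite series equals $\sigma^{-m}$. Thus, $\E[\Phi(S')\mid S]\le\Phi(S)+\chi$. As in the proof of Theorem~\ref{thm:law}, it follows that $\sum_r\tau_r\E[D_r(t)]\le\chi t$.

For the second claim, let a build point $K$ registers at one missing user in each slot, and keep one of the resulting LLEs, if there is any. This needs at most $K+\bar\lambda-1$ registers. The targeted user $i$ obtains an LLE with probability
\begin{align}
p_i'=1-(1-p_i)^K\ge \frac{Kp_i}{1+Kp_i}.\label{eq:pprime}
\end{align}
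Now use the weights $1/p_i'$, and let $\Psi=\sum_{j\ge1}c_je_j$, where $c_1=1$ and $c_{j+1}=(\sigma^{-j}-1)c_j$. Let $B\ne\G(r)$ and $B'$ be the contents after the attempts of two consecutive slots. Then $\E[e_j(B')\mid B]=\sigma^je_j(B)+\sigma^{j-1}e_{j-1}(B)$, and so $\E[\Psi(B')\mid B]=\Psi(B)+1$. Since $0\le\Psi\le\Psi(\G(r))$, optional stopping shows that the mean duration of the build is $\Psi(\G(r))$.

By \eqref{eq:pprime} and $\sigma^{-l}-1\le l\delta\sigma^{-l}$,
\begin{align}
\Psi(\G(r))\le\big(1+K\max_ip_i\big)^{\bar\lambda}\,\sigma^{-\bar\lambda(\bar\lambda-1)/2}\,T_r .
\end{align}
The renewal argument of Theorem~\ref{thm:region} now proves that every $f$ satisfying \eqref{eq:slotinner} is achievable. \hfill$\blacksquare$

\end{document}
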